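\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\textbf{\Large A short proof of necessary conditions for a minimum\\[2pt]
under degeneration of the Weierstrass and Legendre conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} Mardanov, Melikov and Melik found necessary conditions for a
piecewise smooth strong or weak local minimum of the fixed-endpoint variational
problem in two degenerate situations. In the first, the Weierstrass function
vanishes at two oppositely directed velocity increments. In the second, it
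vanishes at one increment at which the Legendre form also vanishes. We give a
short proof of all ten of their theorems, under their smoothness assumptions and,
for a weak minimum, their restriction to small increments. Division by the square
of the velocity increment makes the second situation a boundary case of the first,
and a signed scale parameter joins the right and left variations. What remains is
the first and second derivative test for a nonnegative function of one variable.
Degeneration on an interval becomes a special case of degeneration at a point, and
on an interval the third velocity derivative of the integrand is no longer needed.

\textbf{Keywords:} calculus of variations, strong and weak local minimum,
Weierstrass condition, Legendre condition, degenerate extremal

\section{Introduction and Problem Statement}

Let $L(t,x,\dot x)$ be of class $C^1$ on $(a,b)\times\R^n\times\R^n$, and let
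$I=[t_0,t_1]\subset(a,b)$. The subject of this paper is the problem
\begin{equation}\label{problem}
J(x)=\int_{t_0}^{t_1}L(t,x(t),\dot x(t))\,dt\to\min,
\qquad x(t_0)=x_0,\quad x(t_1)=x_1 .
\end{equation}
A function is \emph{admissible} if it is continuous, piecewise $C^1$, and has
these boundary values. For $0<\delta\le\infty$, call an admissible $\bar x$ a
\emph{$\delta$-minimum} if there is $r>0$ such that $J(x)\ge J(\bar x)$ for all
admissible $x$ with
\[
\|x-\bar x\|_C\le r,\qquad \|\dot x-\dot{\bar x}\|_{L_\infty}\le\delta .
\]
A strong local minimum is an $\infty$-minimum, and a weak local minimum is a
$\delta$-minimum for some $\delta>0$. Each theorem below therefore covers both
notions.

Write $\bar L(t,\xi)=L(t,\bar x(t),\dot{\bar x}(t)+\xi)$ and
$\bar L(t)=\bar L(t,0)$, and likewise for derivatives of $L$. Put
\[
E(t,\xi)=\bar L(t,\xi)-\bar L(t)-\bar L_{\dot x}^T(t)\xi,
\qquad
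\Delta\bar L_x(t,\xi)=\bar L_x(t,\xi)-\bar L_x(t).
\]
The only variational result that we take as known is the Euler equation
\cite{IT}: on every interval where a $\delta$-minimum is $C^1$, the function
$\bar L_{\dot x}(t)$ is $C^1$ and
\begin{equation}\label{euler}
\frac{d}{dt}\bar L_{\dot x}(t)=\bar L_x(t).
\end{equation}
A $\delta$-minimum also satisfies the Weierstrass condition $E(t,\xi)\ge0$ for
$|\xi|\le\delta$ and, if $L$ is twice differentiable in $\dot x$, the Legendre
condition $\xi^T\bar L_{\dot x\dot x}(t)\xi\ge0$. Either condition is said to
\emph{degenerate} when it is an equality for some $\xi\ne0$.

In optimal control, such cases belong to the theory of singular extremals
\cite{Kelley,Goh}. Degeneration of the maximum condition at a point was studied by
Arutyunov \cite{Ar}. For problem \eqref{problem}, Mardanov, Melikov and Melik
\cite[Theorems 3.1--3.7 and 4.1--4.3]{MMM} obtained further necessary conditions
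when, for some $\eta\ne0$,
\begin{equation}\label{two}
E(t,\eta)=E(t,\nu\eta)=0\ \text{ with }\nu<0,
\qquad\text{or}\qquad
E(t,\eta)=\eta^T\bar L_{\dot x\dot x}(t)\eta=0,
\end{equation}
at a point or on an interval. They use Weierstrass-type variations whose graphs
are triangles, with a base of length $\eps$ divided in the ratio
$\lambda:(1-\lambda)$. For the first case in \eqref{two} they expand the increment
of $J$ to order $\eps^3$, on the right and on the left. For the second they set
$\lambda=\eps$, make two new expansions to order $\eps^4$, and remove a term
containing $L_{\dot x\dot x\dot x}$ by a separate result. They then recompute the
expansions for intervals under weaker smoothness. The method was carried over to
problems with delay in \cite{MMH}.

We reprove these ten theorems from one inequality. The statements and the
triangular variations come from \cite{MMM}. The simplification comes from working
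with the quotient $E(t,v\eta)/v^2$, whose limit at $v=0$ is half the Legendre
form. Both cases in \eqref{two} then say that this quotient vanishes at $v=1$ and
at some $v=\nu\le0$. For an integrand with continuous second derivatives in
$(x,\dot x)$, the inequality expressing minimality, normalized in the same way,
persists at $\nu=0$. One Taylor polynomial of degree two thus handles both cases.
We tie $\lambda$ to $\eps$ only in the last paragraph of Section~3, because the
wording of \cite[Theorem 3.3(ii)]{MMM} allows a discontinuous $L_{xx}$.

Some related work should be noted. For a strong minimum,
Theorem~\ref{interval}(i) below also follows, in a stronger vector form, from the
generalized Euler equation that Avakov and Magaril-Il'yaev \cite[Theorem 2]{AM}
derive from a maximum principle for relaxed systems. Our limiting inequality
\eqref{psi0} evaluates the second variation on a function with a jump. This
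device is familiar from the theory of broken extremals \cite{MO}, and Ioffe
\cite{Io} gives a second-order condition that combines the second variation with
distant control values. None of these results is used here.

Section~2 proves the inequality and expands it. Sections~3 and~4 deduce the
conditions at a point and on an interval. Section~5 gives an example.

\section{An increment formula for the functional in problem (\ref{problem})}

Throughout Sections 2--4, $\bar x$ is a $\delta$-minimum and
\begin{equation}\label{data}
\eta\in\R^n\setminus\{0\},\qquad 0\le\lambda<1,\qquad
\nu=\frac{\lambda}{\lambda-1},\qquad |\eta|\le\delta,\quad|\nu\eta|\le\delta .
\end{equation}
Fix $\theta\in I$ and an interval $U\subset I$ on which $\bar x$ is $C^1$, of the
form $[\theta,\theta+\alpha)$, $(\theta-\alpha,\theta]$ or
$(\theta-\alpha,\theta+\alpha)$. We call these the \emph{right}, \emph{left} and
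\emph{two-sided} cases. Values and $t$-derivatives at $\theta$ are taken relative
to $U$. The first two cases are those written $\theta+$ and $\theta-$ in
\cite{MMM}, and they include corners and endpoints.

For $t\in U$ and real $y,z,v$ define
\begin{align*}
f(t,y,v)&=L(t,\bar x(t)+y\eta,\dot{\bar x}(t)+v\eta)-\bar L(t)
 -y\bar L_x^T(t)\eta-v\bar L_{\dot x}^T(t)\eta,\\
g(t,z,v)&=v^{-2}f(t,vz,v)\qquad(v\ne0).
\end{align*}
The values of $g$, $g_z$ and, when $L_{xx}$ exists, $g_{zz}$ at $z=0$ are
\[
e_v(t)=\frac{E(t,v\eta)}{v^2},\qquad
d_v(t)=\frac{\Delta\bar L_x^T(t,v\eta)\eta}{v},\qquad
c_v(t)=\eta^T\bar L_{xx}(t,v\eta)\eta .
\]
For $v=0$ we put, whenever the derivatives exist,
\[
e_0=\tfrac12\eta^T\bar L_{\dot x\dot x}\eta,\quad
d_0=\eta^T\bar L_{x\dot x}\eta,\quad
c_0=\eta^T\bar L_{xx}\eta,\quad
g(t,z,0)=e_0(t)+zd_0(t)+\tfrac12z^2c_0(t).
\]
This extension of $g$ is continuous under the assumption
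\begin{itemize}
\item[(C)] $L_{xx}$, $L_{x\dot x}$ and $L_{\dot x\dot x}$ exist and are continuous.
\end{itemize}
Indeed, $f$, $f_y$ and $f_v$ vanish at $y=v=0$, so Taylor's formula gives, for
all $v$,
\[
g(t,z,v)=\int_0^1(1-\sigma)\,(f_{vv}+2zf_{yv}+z^2f_{yy})(t,\sigma vz,\sigma v)\,d\sigma .
\]

\begin{proposition}\label{basic}
If $\lambda>0$, $\theta+\eps\in U$ and $|\eps\eta|\le r$, then
\begin{equation}\label{psi}
\Psi_\lambda(\eps):=\frac1{\lambda^2}\int_0^\lambda g(\theta+\eps s,\eps s,1)\,ds
+\frac1{(1-\lambda)^2}\int_\lambda^1 g(\theta+\eps s,\eps(s-1),\nu)\,ds\ \ge\ 0 .
\end{equation}
\end{proposition}

\begin{proof}
For $\eps\ne0$ of either sign, set $y(\theta+\eps s)=\eps s$ for
$0\le s\le\lambda$, set $y(\theta+\eps s)=\nu\eps(s-1)$ for $\lambda\le s\le1$,
and let $y=0$ elsewhere. Then $y$ is continuous, $|y|\le|\eps|$, and its nonzero
slopes are $1$ and $\nu$. By \eqref{euler}, the expression
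$y\bar L_x^T\eta+\dot y\bar L_{\dot x}^T\eta$ is the derivative of
$y\bar L_{\dot x}^T\eta$, so its integral is zero. Since
$\nu^2=\lambda^2/(1-\lambda)^2$,
\[
0\le J(\bar x+y\eta)-J(\bar x)=\int_U f(t,y,\dot y)\,dt
=|\eps|\lambda^2\Psi_\lambda(\eps).
\]
The case $\eps=0$ follows by continuity.
\end{proof}

In particular, $\lambda\Psi_\lambda(0)=E(\theta,\eta)-E(\theta,\nu\eta)/\nu\ge0$,
and the last quotient tends to zero with $\lambda$. As $\theta$ and $\eta$ are
arbitrary, this recovers the Weierstrass condition in the form
\begin{equation}\label{weier}
e_v(t)\ge0\qquad(t\in U,\ |v\eta|\le\delta).
\end{equation}
If $L$ is twice differentiable in $\dot x$, letting $v\to0$ shows that
\eqref{weier} includes $v=0$.

We shall expand $\Psi_\lambda$ under the following hypotheses.
\begin{itemize}
\item[(H1)] The functions $e_1$ and $e_\nu$ vanish at $\theta$ and are
differentiable there. If $\lambda=0$, then (C) holds.
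\item[(H2)] At $\theta$, the functions $e_1,e_\nu$ are twice differentiable and
$d_1,d_\nu$ are differentiable. The derivative $L_{xx}$ exists and is continuous.
\end{itemize}
The coefficients will be the following numbers, with all functions evaluated at
$\theta$:
\begin{align}
w&=\dot e_1+\frac{1+\lambda}{1-\lambda}\,\dot e_\nu+d_1-d_\nu,\label{w}\\
\gamma&=\lambda(\ddot e_1+2\dot d_1+c_1)
+\frac{1+\lambda+\lambda^2}{1-\lambda}\,\ddot e_\nu
-(1+2\lambda)\dot d_\nu+(1-\lambda)c_\nu .\label{gamma}
\end{align}

\begin{proposition}\label{expand}
Let $0\le\lambda<1$ and assume (H1). If $\lambda=0$, the limit
$\Psi_0(\eps)=\lim_{\mu\to0+}\Psi_\mu(\eps)$ exists and is nonnegative for the
$\eps$ of Proposition~\ref{basic}. In every case
$\Psi_\lambda(\eps)=\frac12w\eps+o(\eps)$. If (H2) also holds, then
\[
\Psi_\lambda(\eps)=\tfrac12w\eps+\tfrac16\gamma\eps^2+o(\eps^2).
\]
\end{proposition}

\begin{proof}
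Fix $v\in\{1,\nu\}$. The derivative $g_z$ is continuous in $(t,z)$, so the mean
value theorem in $z$ gives
\begin{equation}\label{linear}
g(\theta+\tau,z,v)=e_v(\theta+\tau)+z\,(d_v(\theta)+o(1))
=\tau\dot e_v+zd_v+o(|\tau|+|z|).
\end{equation}
Under (H2), $g_{zz}$ is continuous as well, and
\begin{equation}\label{quadratic}
\begin{split}
g(\theta+\tau,z,v)&=e_v(\theta+\tau)+zd_v(\theta+\tau)+\tfrac12z^2(c_v(\theta)+o(1))\\
&=\tau\dot e_v+zd_v+\tfrac12(\tau^2\ddot e_v+2\tau z\dot d_v+z^2c_v)+o(\tau^2+z^2).
\end{split}
\end{equation}
For $\lambda>0$, insert these formulas into \eqref{psi}. The coefficients
\eqref{w} and \eqref{gamma} are read off from
\begin{gather*}
\frac1{\lambda^2}\int_0^\lambda(s,\ s^2)\,ds=\Bigl(\frac12,\ \frac\lambda3\Bigr),
\qquad
\frac1{(1-\lambda)^2}\int_\lambda^1(s,\ s-1)\,ds
=\frac12\Bigl(\frac{1+\lambda}{1-\lambda},\ -1\Bigr),\\
\frac1{(1-\lambda)^2}\int_\lambda^1\bigl(s^2,\ 2s(s-1),\ (s-1)^2\bigr)\,ds
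=\frac13\Bigl(\frac{1+\lambda+\lambda^2}{1-\lambda},\ -1-2\lambda,\ 1-\lambda\Bigr).
\end{gather*}

For $\lambda=0$, Proposition~\ref{basic} applies to every $\Psi_\mu$ with
$0<\mu\le\frac12$, on the same range of $\eps$. Let $\mu\to0$ with $\eps$ fixed.
Using \eqref{linear} in the first integral and the continuity of $g$ in the
second, we obtain
\begin{equation}\label{psi0}
\Psi_0(\eps)=\frac\eps2(\dot e_1+d_1)
+\int_0^1g(\theta+\eps s,\eps(s-1),0)\,ds\ \ge\ 0 .
\end{equation}
The first term is the previous contribution of the first integral with
$\lambda=0$, and the computation of the second integral applies unchanged.
\end{proof}

\section{Necessary conditions for a minimum under degeneration at a point}

We first treat both degenerations together, and then translate the result into
the form given in \cite{MMM}.

\begin{theorem}\label{main}
Let $\bar x$ be a $\delta$-minimum, and assume \eqref{data} and (H1).

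(i) In the right case $w\ge0$, and in the left case $w\le0$.

(ii) In the two-sided case $w=0$ and $d_1(\theta)=d_\nu(\theta)$.

(iii) If (H2) holds and $w=0$, then $\gamma\ge0$.
\end{theorem}

\begin{proof}
Since $\Psi_\lambda\ge0$, Proposition~\ref{expand} gives (i), (iii), and $w=0$ in
the two-sided case. In that case $e_1$ and $e_\nu$ have an interior minimum at
$\theta$ by \eqref{weier}. Hence $\dot e_1=\dot e_\nu=0$ and $w=d_1-d_\nu$.
\end{proof}

For $0<\lambda<1$, the conditions of \cite{MMM} involve the following functions of
$t$:
\begin{align*}
Q_i&=\lambda^iE(t,\eta)+(1-\lambda^i)E(t,\nu\eta),\\
M_i&=\lambda^i\Delta\bar L_x^T(t,\eta)\eta
 +(1-\lambda)(\tfrac12+\lambda)^{i-1}\Delta\bar L_x^T(t,\nu\eta)\eta,\\
W&=\lambda M_1+\dot Q_2,\\
G&=\lambda^2\eta^T\bigl[\lambda\bar L_{xx}(t,\eta)
 +(1-\lambda)\bar L_{xx}(t,\nu\eta)\bigr]\eta+2\lambda\dot M_2+\ddot Q_3 .
\end{align*}
Because $(1-\lambda)\nu=-\lambda$, we have
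\[
Q_i=\lambda^ie_1+\lambda^2\frac{1-\lambda^i}{(1-\lambda)^2}\,e_\nu,\qquad
M_i=\lambda^id_1-\lambda(\tfrac12+\lambda)^{i-1}d_\nu ,
\]
and therefore
\begin{equation}\label{dict}
M_1=\lambda(d_1-d_\nu),\qquad W(\theta)=\lambda^2w,\qquad G(\theta)=\lambda^2\gamma .
\end{equation}

\begin{theorem}[{\cite[Theorems 3.1, 3.2, 3.4, 3.5]{MMM}}]\label{pointW}
Let $\bar x$ be a $\delta$-minimum, let \eqref{data} hold with $\lambda>0$, and
suppose that $E(\theta,\eta)=E(\theta,\nu\eta)=0$.

(i) Let $L,L_{\dot x}\in C^1$, and let $\bar x$ be twice differentiable at
$\theta$. Then $W(\theta)\ge0$ in the right case, $W(\theta)\le0$ in the left
case, and $W(\theta)=M_1(\theta)=0$ in the two-sided case.

(ii) Let $L,L_{\dot x}\in C^2$, and let $\bar x$ be three times differentiable at
$\theta$. If $W(\theta)=0$, in particular in the two-sided case, then
$G(\theta)\ge0$.
\end{theorem}

\begin{proof}
The chain rule gives (H1) in part (i), and both (H1) and (H2) in part (ii). Apply
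Theorem~\ref{main} and \eqref{dict}.
\end{proof}

\begin{theorem}[{\cite[Theorems 3.3, 3.6, 3.7]{MMM}}]\label{pointL}
Let $\bar x$ be a $\delta$-minimum, and suppose that
$\eta^T\bar L_{\dot x\dot x}(\theta)\eta=0$.

(i) If $L$ is three times continuously differentiable in $\dot x$, then
$\bar L_{\dot x\dot x\dot x}(\theta)[\eta,\eta,\eta]=0$. No bound on $|\eta|$ is
needed here.

(ii) Let $L$ and $L_{\dot x}$ be twice differentiable, let $\bar x$ be twice
differentiable at $\theta$, and suppose that $|\eta|\le\delta$ and
$E(\theta,\eta)=0$. Then the number
\begin{equation}\label{K}
\eta^T\bigl[\Delta\bar L_x(\theta,\eta)-\bar L_{x\dot x}(\theta)\eta\bigr]
+\frac{d}{dt}\Bigl[E(t,\eta)+\tfrac12\eta^T\bar L_{\dot x\dot x}(t)\eta\Bigr]_{t=\theta}
\end{equation}
is nonnegative in the right case and nonpositive in the left case. In the
two-sided case,
\[
\eta^T\bigl[\Delta\bar L_x(\theta,\eta)-\bar L_{x\dot x}(\theta)\eta\bigr]=0 .
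\]
\end{theorem}

\begin{proof}
(i) For small $v$ of either sign,
$0\le E(\theta,v\eta)=\frac16v^3\bar L_{\dot x\dot x\dot x}(\theta)[\eta,\eta,\eta]+o(v^3)$.

(ii) The number \eqref{K} is $w$ for $\lambda=0$, and the last assertion is
$d_1(\theta)=d_0(\theta)$. The functions $e_1$ and $e_0$ vanish at $\theta$ and
are differentiable there by the chain rule. The derivatives $L_{x\dot x}$ and
$L_{\dot x\dot x}$ are continuous. If $L_{xx}$ is continuous too, then (H1) holds
with $\lambda=0$, and Theorem~\ref{main} completes the proof.

Suppose finally that $L_{xx}$ is discontinuous. It suffices to establish the sign
of \eqref{K}, which we still denote by $w$, since the two-sided assertion then
follows from \eqref{weier} as before. Adapting the choice made in \cite{MMM}, take
$\lambda=\kappa|\eps|$ in \eqref{psi}, with $\kappa\in(0,1)$ fixed and $\eps$
small. For $t=\theta+\eps s$ and $z=\eps(s-1)$, Taylor's formula in $v$ and the
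mean value theorem in $y$ give
\[
g(t,z,\nu)=\tfrac12f_{vv}(t,0,v^*)+\frac z\nu f_y(t,y^*,\nu),\qquad
|v^*|\le|\nu|\le2\kappa|\eps|,\quad |y^*|\le2\eps^2,\quad
\Bigl|\frac z\nu\Bigr|\le\frac1\kappa .
\]
Both $f_{vv}$ and $f_y$ are differentiable at $(\theta,0,0)$, with
$f_{vv}(t,0,0)=2e_0(t)$ and $f_y(t,0,0)=0$. Hence
$g(t,z,\nu)=\eps[s\dot e_0+(s-1)d_0+O(\kappa)+o(1)]$ as $\eps\to0$, uniformly in
$s$, where the constant in $O(\kappa)$ is independent of $\kappa$ and $\eps$.
Formula \eqref{linear} for $v=1$ does not require (C), so
$0\le\Psi_\lambda(\eps)=\frac\eps2[w+O(\kappa)+o(1)]$. Divide by $|\eps|$, let
$\eps\to0$ from the relevant side, and then let $\kappa\to0$.
\end{proof}

\section{Necessary conditions for a minimum under degeneration on an interval}

Hypothesis (H1) asks for differentiability of $e_1$ and $e_\nu$, but not of
$\dot{\bar x}$. When these two functions vanish identically, their
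differentiability is automatic. No further expansion is therefore required.

\begin{theorem}[{\cite[Theorems 4.1--4.3]{MMM}}]\label{interval}
Let $\bar x$ be a $\delta$-minimum with no corner in the open interval
$I'\subset I$, and assume \eqref{data}.

(i) If $\lambda>0$ and $E(t,\eta)=E(t,\nu\eta)=0$ on $I'$, then
\begin{equation}\label{int1}
\lambda\Delta\bar L_x^T(t,\eta)\eta+(1-\lambda)\Delta\bar L_x^T(t,\nu\eta)\eta=0,
\qquad t\in I'.
\end{equation}

(ii) If, in addition to the assumptions of (i), $L_x\in C^1$ and
$\bar x\in C^2(I')$, then
\begin{equation}\label{int2}
\eta^T\bigl[\lambda\bar L_{xx}(t,\eta)+(1-\lambda)\bar L_{xx}(t,\nu\eta)\bigr]\eta
-\frac{d}{dt}\Delta\bar L_x^T(t,\eta)\eta\ge0,\qquad t\in I'.
\end{equation}

(iii) If (C) holds and $E(t,\eta)=\eta^T\bar L_{\dot x\dot x}(t)\eta=0$ on $I'$,
then
\begin{equation}\label{int3}
\eta^T\bigl[\Delta\bar L_x(t,\eta)-\bar L_{x\dot x}(t)\eta\bigr]=0,\qquad t\in I'.
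\end{equation}
\end{theorem}

\begin{proof}
In (iii) take $\lambda=0$. In all three parts $e_1=e_\nu=0$ on $I'$, so (H1) holds
in the two-sided case at every $\theta\in I'$. Theorem~\ref{main}(ii) gives $w=0$
and $d_1=d_\nu$ on $I'$. This is \eqref{int1} for $\lambda>0$ and \eqref{int3} for
$\lambda=0$. In part (ii), (H2) also holds and $\dot d_1=\dot d_\nu$. Thus
Theorem~\ref{main}(iii) gives
$0\le\gamma=\lambda c_1+(1-\lambda)c_\nu-\dot d_1$, which is \eqref{int2}.
\end{proof}

\section{Discussion and an example}

The equalities numbered (3.6), (3.22), (4.2) and (4.14) in \cite{MMM} are all the
identity $d_1=d_\nu$. The one-sided inequalities (3.3), (3.4), (3.19) and (3.20)
there give the sign of $w$, while (3.12)--(3.14) and (4.10) say that
$\gamma\ge0$.

The proof of Theorem~\ref{pointL}(ii) does not use Theorem~\ref{pointL}(i), and
neither does that of Theorem~\ref{interval}(iii). The latter omits the assumption
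in \cite[Theorem 4.3]{MMM} that $L_{\dot x\dot x\dot x}$ exists and is continuous.
The following example shows that this gain comes from letting $\lambda\to0$ before
$\eps\to0$.

\begin{example}
Consider
\[
\int_0^1\bigl(|\dot x|^{5/2}(\dot x-1)^2+x\dot x^2\bigr)\,dt\to\min,
\qquad x(0)=x(1)=0 .
\]
The integrand is $C^2$, but has no third velocity derivative at $\dot x=0$. The
function $\bar x=0$ satisfies the Euler equation, and along it
$E(t,\xi)=|\xi|^{5/2}(\xi-1)^2\ge0$ and $\bar L_{\dot x\dot x}=0$. Both conditions
degenerate for $\eta=1$, and the left side of \eqref{int3} equals $1$. By
Theorem~\ref{interval}(iii), $\bar x$ is not a strong local minimum.

Here $g(t,z,v)=|v|^{1/2}(v-1)^2+vz$, and the function defined in \eqref{psi} is
\[
\Psi_\lambda(\eps)=\frac{\eps}{2(1-\lambda)}+\frac{\lambda^{1/2}}{(1-\lambda)^{7/2}} .
\]
For $\lambda=|\eps|\in(0,1)$ it is positive for both signs of $\eps$, so these
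variations do not detect the failure of minimality. In contrast,
$\Psi_0(\eps)=\eps/2$ is negative for $\eps<0$.
\end{example}

\end{document}
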